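# ALMOST EVERYWHERE CONVERGENCE AND DIVERGENCE OF THE MANN PROCESS FOR EQUATIONS OF THE MONOTONE TYPE IN $L_p$

Claude

*Autonomous unpublished manuscript*

Let $T$ be a continuous monotone self-map of a closed bounded convex set $K\subset L_p(0,1)$, $1<p<\infty$, and suppose that $f\in K$ and that $f-T$ also maps $K$ into $K$. Chidume showed that the Mann process converges in norm to the solution of $x+Tx=f$ when its steps lie in $\ell^{\min\{p,2\}}\setminus\ell^1$. We show that these hypotheses guarantee convergence almost everywhere if and only if $p\ge3$. For $2\le p<3$ they guarantee it for $\alpha$-Hölder maps if and only if $\alpha\ge1-p/3$. For nonsummable steps decreasing to zero, the exact condition in $L_2$ is $\sum\lambda_n^{3/2}<\infty$, and the critical summability exponent for $p>2$ is $(p+1)/2$. For such steps we also find the exact condition for every $p$ in the larger class of continuous monotone maps with bounded range for which a solution exists and the iterates stay in the domain.

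## 1. INTRODUCTION

Throughout, $1<p<\infty$, $s=\min\{p,2\}$, and $E$ is the real space $L_p(0,1)$. Write $a^{\langle b\rangle}=|a|^b\operatorname{sgn}a$. A map $T$ from $K\subset E$ into $E$ is *monotone*, or *accretive*, if

$$\int(Tx-Ty)(x-y)^{\langle p-1\rangle}\ge0\qquad(x,y\in K).$$

The Mann process [11] for the equation $x+Tx=f$ is

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_n(f-Tx_n),\qquad x_0\in K.\tag{1}$$

We always assume that $0<\lambda_n<1$ and $\sum\lambda_n=\infty$. We call $(K,T,f)$ a *self-map problem* if $K$ is closed, bounded and convex, $f\in K$, $T$ is continuous and monotone, and both $T$ and $f-T$ map $K$ into $K$.

Bruck [1] and Dotson [5] studied (1) in Hilbert space, and Nevanlinna and Reich [13] studied explicit schemes for accretive operators in Banach spaces. The two corollaries of Chidume's Theorem 1 in [2] give the following.

**THEOREM A.** *For a self-map problem, if $\sum\lambda_n^s<\infty$, then (1) converges in norm to the solution of $x+Tx=f$.*

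It is now well known that $\lambda_n\to0$ is enough for norm convergence. Kohlenbach and Powell [9] give rates for a broad family of results of this kind. Chidume and Mutangadura [3] showed that the Mann process can fail to converge for a Lipschitz pseudocontraction. All these results concern the norm.

Since the iterates are functions, one may also ask whether their values converge. Krengel [10] showed that the Cesàro means of an order-preserving nonexpansive map need not converge almost everywhere. We know of no earlier pointwise convergence theorem or counterexample for (1).

Our aim is to determine when Theorem A can be strengthened to convergence almost everywhere. For $0\le\alpha<1$ put

$$\gamma(p,\alpha)=1+\frac{(s-1)(p-1+\alpha)}{s(1-\alpha)},\qquad 
\gamma_p=\gamma(p,0)=\begin{cases}p-1+1/p,&p\le2,\\ (p+1)/2,&p\ge2.\end{cases}$$

For nonincreasing steps and maps with bounded range, Theorem 1 shows that $\sum\lambda_n^{\gamma_p}<\infty$ is sufficient, provided a solution exists and the iterates stay in the domain. Theorem 2 gives a counterexample in that class for *every* step sequence that decreases to zero and violates this condition. When $p=2$ the counterexample is a self-map problem.

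Theorem 3 gives self-map counterexamples for all $p$, with the optimal exponent when $p\ge2$. Theorem 4 gives the optimal exponent for Hölder maps when $p\ge2$. The thresholds $p=3$ and $\alpha=1-p/3$ follow as corollaries.

The examples consist of tall narrow bumps travelling round a circle. Translation dissipates nothing, so it is compatible with monotonicity. The discretisation error in (1) replaces what the bump loses to the term $x$ in the equation.

## 2. PRELIMINARIES

The letters $C,c$ denote positive constants, which may change from line to line but do not depend on the indices $j,k,n$. By an *orbit* of $T$ we mean a sequence satisfying (1) with $f=0$. A sequence in $E$ *blows up* if $\sup_n|x_n|=\infty$ on a set of positive measure. In a smooth normed space, $Jx$ denotes the derivative of $\|x\|^s/s$. Thus $\|Jx\|=\|x\|^{s-1}$ and $\langle x,Jx\rangle=\|x\|^s$.

**REMARK 1.** By Xu's inequality [15], there is $C=C(p)$ such that in every $L_p$ space

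$$\|y+v\|_p^s\le\|y\|_p^s+s\|y\|_p^{s-p}\int v\,y^{\langle p-1\rangle}+C\|v\|_p^s.\tag{2}$$

The middle term is read as zero if $y=0$.

**REMARK 2.** Let $W_m$ be the space of real trigonometric polynomials on $\mathbb T=\mathbb R/\mathbb Z$ whose frequencies have modulus in $[m,3m]$. Give it the norm

$$\|w\|=(6m)^{1/s-1/p}\|w\|_s .$$

Then $\|w\|_p\le\|w\|$. For $p>2$ this follows from $\|w\|_\infty\le(6m)^{1/2}\|w\|_2$. The elements of $W_m$ have mean zero, and the translations $U_\tau w=w(\cdot-\tau)$ are isometries. Bernstein's inequality [16, Chapter X] gives $\|w'\|\le6\pi m\|w\|$, and the same bound holds in the supremum norm. Put

$$\psi_m(\xi)=\Big(\frac{\sin(m+1)\pi\xi}{(m+1)\sin\pi\xi}\Big)^2\cos4\pi m\xi .$$

The first factor is a multiple of the Fejér kernel. It has degree $m$, values in $[0,1]$ and integral $1/(m+1)$. Hence $\psi_m\in W_m$, $\psi_m(0)=1$, and

$$\|\psi_m\|\le3m^{-1/p},\qquad\psi_m(\xi)\ge\tfrac12\ \text{ for }|\xi|\le\frac1{12\pi m}.\tag{3}$$

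The bumps in our examples must overlap, so we cannot place the pieces of the construction on disjoint sets. We use a strengthened form of monotonicity that survives the overlap.

**DEFINITION.** A *block* is a space $Z=W_m\oplus_sH$, where $H$ is a finite-dimensional Euclidean space, possibly $\{0\}$. Let $0<\varepsilon\le1/4$ and $h=(w,z)\in Z$. A functional $\eta\in W_m^*$, extended by zero on $H$, is *$\varepsilon$-admissible for $h$* if

$$\|\eta\|\le\varepsilon\|w\|^{s-1}\quad\text{and}\quad\langle w-U_\tau w,\eta\rangle\ge0\ \text{ for all }\tau .$$

A map $T:Z\to Z$ is *$\varepsilon$-stable* if $\langle T(y+h)-Ty,\,Jh+\eta\rangle\ge0$ for all $y,h\in Z$ and all $\eta$ that are $\varepsilon$-admissible for $h$.

If $\eta$ is admissible for $h$, then $t^{s-1}\eta$ is admissible for $th$ when $t>0$. So the stability inequality may be checked on the pieces of any finite subdivision of $[y,y+h]$. The functional $\ell=Jw+\eta$ satisfies

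$$\|\ell\|\le\tfrac54\|w\|^{s-1},\qquad\langle w,\ell\rangle\ge\tfrac34\|w\|^s,\qquad\langle w',\ell\rangle=0.\tag{4}$$

The last identity holds because $\langle U_\tau w,\ell\rangle$ is largest at $\tau=0$. To *rescale* $T$ by $\delta>0$ means to replace it by $\delta T(\cdot/\delta)$. This preserves stability and Lipschitz constants, and multiplies orbits by $\delta$.

Let $Z_k$ be blocks indexed by an infinite set $\mathcal K$ of positive integers, and let $\mathcal Z$ be their $\ell_s$-sum. We write its elements as $x=(x^k)$, with $x^k=(w^k,z^k)$. There is a linear isometric embedding $\iota:\mathcal Z\to L_p(0,1)$. Indeed, separable Hilbert spaces embed by means of Gaussian variables, and for $p<2$ the space $\mathcal Z$ is an $\ell_p$-sum of subspaces of $L_p$.

Let $\Omega=\mathbb T^{\mathcal K}$ with the product measure. We identify $E$ with $L_p(\Omega)\oplus_pL_p(0,1)$, using measure isomorphisms on the two halves of $(0,1)$ and a constant factor.

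**LEMMA 1.** *There is $c_p\in(0,1]$ with the following property. Let $0<\varepsilon_k\le1/4$, and put*

$$Vx(\xi)=c_p\sum_k\varepsilon_kw^k(\xi_k),\qquad\Phi x=(Vx,\iota x).$$

*Then $\Phi$ embeds $\mathcal Z$ isomorphically in $E$. Suppose that $T_k$ is $\varepsilon_k$-stable on $Z_k$, and that $Tx=(T_kx^k)$ belongs to $\mathcal Z$ for all $x$ in a set $K\subset\mathcal Z$. Then $\Phi T\Phi^{-1}$ is monotone on $\Phi(K)$.*

PROOF: The summands of $Vx$ are independent and have mean zero. When (2) is applied to successive partial sums, its middle term therefore vanishes. So the series converges in $L_p$ and $\|Vx\|_p\le C\|x\|$, which proves the first assertion.

Let $h=x-y\ne0$, $h^k=(w^k,z^k)$ and $d=Tx-Ty$. Then

$$\int\Phi d\,(\Phi h)^{\langle p-1\rangle}=\|h\|^{p-s}\sum_k\langle d^k,Jh^k+\eta_k\rangle,$$

where

$$\langle u,\eta_k\rangle=\|h\|^{s-p}c_p\varepsilon_k\int_\Omega u(\xi_k)(Vh)^{\langle p-1\rangle}.$$

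It suffices to show that $\eta_k$ is $\varepsilon_k$-admissible for $h^k$.

Translating the variable $\xi_k$ turns $Vh$ into $Vh-c_p\varepsilon_k(w^k-U_\tau w^k)(\xi_k)$ without changing its norm. Hölder's inequality then gives $\langle w^k-U_\tau w^k,\eta_k\rangle\ge0$.

Next, $R=Vh-c_p\varepsilon_kw^k(\xi_k)$ does not depend on $\xi_k$. Since $u$ has mean zero, we may subtract $R^{\langle p-1\rangle}$ from $(Vh)^{\langle p-1\rangle}$ in the definition of $\eta_k$. For real $a,b$, the quantity $|a^{\langle p-1\rangle}-b^{\langle p-1\rangle}|$ is at most $2|a-b|^{p-1}$ if $p\le2$, and at most $(p-1)|a-b|(|a|+|b|)^{p-2}$ if $p>2$. In both cases

$$\|(Vh)^{\langle p-1\rangle}-R^{\langle p-1\rangle}\|_{p/(p-1)}\le C\|w^k\|^{s-1}\|h\|^{p-s},$$

where $C\ge1$ depends only on $p$. Thus $\|\eta_k\|\le Cc_p\varepsilon_k\|w^k\|^{s-1}$, and we take $c_p=1/C$. ∎

To obtain self-maps we must cut operators off outside a small ball. Radial retractions need not be nonexpansive outside Hilbert space [6], and the cost of the cut-off is governed by the next inequality.

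**REMARK 3.** Put $\kappa=(2/s-1)^2$. Unit vectors $x,h$ of $W_m$ satisfy

$$\langle x,Jh\rangle\langle h,Jx\rangle\ge-\kappa.\tag{5}$$

To see this, note that $\sinh((2-s)u)\le\frac{2-s}{s}\sinh(su)\le\sqrt\kappa\cosh(su)$ for $u\ge0$. It follows that $|ab^{\langle s-1\rangle}-ba^{\langle s-1\rangle}|\le\sqrt\kappa\,(|a|^s+|b|^s)$ for real $a,b$. Integration gives $|\langle x,Jh\rangle-\langle h,Jx\rangle|\le2\sqrt\kappa$, which implies (5). The scalar expression used here is familiar from work on the numerical index of $L_p$ [12].

**LEMMA 2.** *Let $X$ be $W_m$, or let $X$ be a finite-dimensional Euclidean space, in which case read $\kappa=0$. Let $A:X\to X$ be $\omega$-Lipschitz, with $\omega\ge1$ and $A0=0$. Let $r>0$ and $0<\varepsilon\le1/4$. There is an $(\omega/\varepsilon)$-Lipschitz map $F:X\to X$, odd if $A$ is odd, such that:*

(a) *$Fx=Ax+x$ for $\|x\|\le r$;*

(b) *$\|Fx\|\le15\,r\,\omega^{1+\kappa+3\varepsilon}(1+\|x\|/r)^{2\varepsilon}$ for all $x$;*

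(c) *if $\|h\|=1$, $\|\ell-Jh\|\le\varepsilon$, and $t\mapsto\langle A(y+th),\ell\rangle$ is nondecreasing, then so is $t\mapsto\langle F(y+th),\ell\rangle$.*

PROOF: Put $R=r\omega^{\kappa+3\varepsilon}$ and $Fx=\chi(\|x\|)Ax+G(\|x\|)x$, with the following continuous functions $\chi$ and $G$.

| Range of $\rho$ | $\chi(\rho)$ | $G(\rho)$ |
|---|---|---|
| $[0,r]$ | $1$ | $1$ |
| $[r,R]$ | $1$ | $(\rho/r)^{1/(\kappa+3\varepsilon)}$ |
| $[R,e^2R]$ | $1-\frac12\log(\rho/R)$ | $\omega$ |
| $[e^2R,\infty)$ | $0$ | $\omega(e^2R/\rho)^{1-2\varepsilon}$ |

Properties (a) and (b) are immediate, since $2e^2<15$.

Let $x=y+th$ with $\|h\|=1$, and put $\rho=\|x\|$, $\hat x=x/\rho$ and $b=\langle h,J\hat x\rangle$. By strict convexity, $\rho$ takes each value at most twice. So for almost every $t$,

$$\frac d{dt}Fx=\chi\,\frac d{dt}Ax+Gh+\chi'b\,Ax+\rho G'b\,\hat x .$$

This has norm at most $\omega(\frac52+\frac1{3\varepsilon})\le\omega/\varepsilon$, which gives the Lipschitz bound.

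In (c), inequality (5) gives $-\kappa-\varepsilon\le b\langle\hat x,\ell\rangle\le1+\varepsilon$. Hence

$$\frac d{dt}\langle Fx,\ell\rangle\ge(1-\varepsilon)G-(1+\varepsilon)\omega\rho|\chi'|-(\kappa+\varepsilon)\rho(G')_+-(1+\varepsilon)\rho(G')_- .$$

The right side is positive on the first interval. On the other three it is nonnegative because, respectively,

$$\kappa+\varepsilon\le(1-\varepsilon)(\kappa+3\varepsilon),\qquad\tfrac12(1+\varepsilon)\le1-\varepsilon,\qquad(1+\varepsilon)(1-2\varepsilon)\le1-\varepsilon.\quad∎$$

Now let $\{\lambda_n\}$ be nonincreasing and tend to zero. Put

$$I_k=\{n:2^{-k-1}<\lambda_n\le2^{-k}\},\qquad\Theta_k=\sum_{n\in I_k}\lambda_n,\qquad r_k=2^{-k(1-1/s)} .$$

The next lemma produces a travelling bump that is present only at the times in $I_k$.

**LEMMA 3.** *Let $k\ge4$, $\Theta_k\ge4$, $m\ge1$ and $1\le\omega\le1/r_k$. Write $I_k=\{N,\dots,N'-1\}$. There are a block $Z=W_m\oplus_sH$, a Lipschitz $\frac14$-stable map $T$ on $Z$ with $T0=0$, and an orbit $x_n=(w_n,z_n)$ of $T$ with the following properties.*

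(a) *$w_n=0$ for $n\notin I_k$, and $\max_nw_n\ge r_km^{1/p}/480$ on a subset of $\mathbb T$ of measure at least $\min\{1,\omega\Theta_k/(12\pi m)\}$.*

(b) *For $x=(w,z)$ put $[x]_k=\|w\|/r_k+2^k\|z\|$. Then $\|Tx\|\le C[x]_k$. Moreover $[x_n]_k\le4^{n-N}$ for $n<N$, $[x_n]_k\le2$ for $n\in I_k$, and $x_n=0$ for $n\ge N'$.*

(c) *If $p=2$, then $T-I$ is monotone on the Euclidean space $Z$.*

(d) *If $\omega=r_k^{-1/(1+\kappa)}$, then $\{x_n\}$ is also an orbit of a $(1/k)$-stable, $Ck2^k$-Lipschitz map $\widetilde T$ that takes the ball $\|x\|\le R_0$ into itself.*

*Here $C$ and $R_0\ge2$ are absolute constants.*

PROOF: Write $\lambda=2^{-k}$, $r=r_k$ and $\Theta=\Theta_k$. Note that $\lambda\omega^2\le\lambda^{2/s-1}\le1$.

*Step 1: a component that records the time.* Let $H$ have the orthonormal basis $e_N,\dots,e_{N'-1}$, and put $e_n=0$ for $n\ge N'$. Define

$$z_n=\lambda e_n\quad(n\ge N),\qquad z_n=\frac{z_{n+1}}{1-5\lambda_n/\lambda}\quad(n<N),\qquad Bz_n=\frac{z_n-z_{n+1}}{\lambda_n}.$$

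For $n\in I_k$ we have $Bz_n=a_n(e_n-e_{n+1})$, where $a_n=\lambda/\lambda_n\in[1,2)$. Every other point of the sequence has the form $z=\lambda be_N$ with $-\frac14\le b\le\frac1{16}$, and there $Bz=5z/\lambda$. We claim that any two points $z,\bar z$ of the sequence satisfy

$$\langle Bz-B\bar z,z-\bar z\rangle\ge\frac{\|z-\bar z\|^2}{2\lambda},\qquad\|Bz-B\bar z\|\le\frac5\lambda\|z-\bar z\|.\tag{6}$$

This is clear if neither index lies in $I_k$. For distinct $i,n\in I_k$, the inner product is at least $\lambda(a_i+a_n)\ge2\lambda$, the distance is $\sqrt2\lambda$, and $\|Bz_i-Bz_n\|\le4\sqrt2$.

It remains to compare $z_n$, $n\in I_k$, with $\lambda be_N$. If $n>N$, the inner product is $\lambda(a_n+5b^2)\ge\lambda(1+b^2)$. If $n=N$, it is $\lambda(a_N-5b)(1-b)\ge\lambda(1-b)^2/2$. In both cases the distance is at least $15\lambda/16$, and the values of $B$ differ by at most $2\sqrt2+5/4$. This proves (6).

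By (6), the map $I-\lambda B/50$ has Lipschitz constant at most $(1-\frac1{100})^{1/2}\le1-\frac1{200}$ on the sequence. By Kirszbraun's theorem [8] it extends to $H$ with the same constant. Thus $B$ extends to a $(100/\lambda)$-Lipschitz map on $H$ with $B0=0$ and

$$\langle Bz-B\bar z,z-\bar z\rangle\ge\frac{\|z-\bar z\|^2}{4\lambda}\qquad(z,\bar z\in H).\tag{7}$$

*Step 2: the bump.* Put $v=\omega/(6\pi m)$ and $Aw=vw'$. Then $\|A\|\le\omega$ and $e^{-tA}=U_{vt}$. Let

$$a=\frac{rm^{1/p}}{240},\qquad t_n=\sum_{N\le i<n}\lambda_i,\qquad\zeta(t)=\min\{t,1,\Theta-t\}.$$

Put $w_n=a\zeta(t_n)U_{vt_n}\psi_m$ for $N\le n\le N'$, and $w_n=0$ otherwise. Then $w_N=w_{N'}=0$ and $\|w_n\|\le r$.

Each $t\in[1,\Theta-1]$ is within $\lambda$ of some $t_n$ in that interval, and $v\lambda\le1/(12\pi m)$. By (3), $\max_nw_n\ge a/2$ on the image of $[v,v(\Theta-1)]$ in $\mathbb T$. Since $\Theta-2\ge\Theta/2$, this proves (a).

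For $n\in I_k$ let

$$g_n=\frac{w_{n+1}-w_n}{\lambda_n}+Aw_n+\frac52w_n .$$

The function $\zeta$ is $1$-Lipschitz, and Taylor's formula gives $\|(e^{-\lambda_nA}-I)/\lambda_n+A\|\le\lambda\omega^2/2\le1/2$. Hence $\|g_n\|\le4a\|\psi_m\|\le r/20$. Define $\Gamma:H\to W_m$ by

$$\Gamma z=\sum_{n\in I_k}\Big(1-\frac{2\|z-z_n\|}\lambda\Big)_+g_n .$$

The summands have disjoint supports, all contained in the ball $\|z\|\le3\lambda/2$. So $\Gamma$ has Lipschitz constant at most $r/(10\lambda)=\lambda^{-1/s}/10$. Also $\Gamma z_n=g_n$ for $n\in I_k$, and $\Gamma z_n=0$ for all other $n$.

*Step 3: the operator.* Put

$$T(w,z)=(Aw+w,\,0)+D(w,z),\qquad D(w,z)=(\tfrac12w-\Gamma z,\ Bz-z).$$

The definitions of $B$ and $g_n$ say that $x_{n+1}=x_n-\lambda_n(x_n+Tx_n)$ for every $n\ge0$. So $\{x_n\}$ is an orbit. Property (b) follows from the bounds already obtained and from $|1-5\lambda_n/\lambda|\ge4$ for $n<N$.

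The first summand of $T$ is $\frac14$-stable by (4). If $\eta$ is $\frac14$-admissible for $h=(w,z)$, then (4) and (7) give

$$\langle D(y+h)-Dy,Jh+\eta\rangle\ge\frac38\|w\|^s-\frac{\lambda^{-1/s}}8\|z\|\|w\|^{s-1}+\Big(\frac1{4\lambda}-1\Big)\|z\|^s\ge\|z\|^s.\tag{8}$$

Here we used $\lambda^{-1/s}\|z\|\|w\|^{s-1}\le\|z\|^s/\lambda+\|w\|^s$ and $\lambda\le1/16$. Thus $T$ is $\frac14$-stable. Taking $\eta=0$ and adding the first summand gives (c).

*Step 4: the cut-off.* Apply Lemma 2 twice, with $\varepsilon=1/k$. On $W_m$, apply it to $A$ with the constants $\omega$ and $r$, obtaining $F$. On $H$, apply it to the monotone map $B-2I$ with the constants $102/\lambda$ and $2\lambda$, obtaining a monotone map $F_1$. Put

$$\widetilde T(w,z)=(Fw,\,0)+(\tfrac12w-\Gamma z,\ F_1z).$$

This map agrees with $T$ at every $x_n$ and is $Ck2^k$-Lipschitz. Its first summand is $(1/k)$-stable by (4) and Lemma 2(c).

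For the second summand, divide any segment into at most three pieces, on each of which the $H$-component has norm always at most $2\lambda$ or always at least $2\lambda$. On a piece of the first kind, (8) applies. On a piece of the second kind $\Gamma$ vanishes, and we use (4) and the monotonicity of $F_1$. So $\widetilde T$ is $(1/k)$-stable.

Finally, $r\omega^{1+\kappa}=1$, and the $k$th roots of $\omega$, $1/r$ and $1/\lambda$ are at most $2$. Lemma 2(b) therefore gives

$$\|\widetilde Tx\|\le\tfrac12\|x\|+C(1+\|x\|)^{1/2}.$$

This yields $R_0$ and proves (d). ∎

## 3. MAIN RESULTS

We begin with the sufficient condition. The idea of combining mean estimates with slow variation of a sequence goes back at least to Davenport, Erdős and LeVeque [4].

**THEOREM 1.** *Let $T:K\to E$ be monotone, let $q\in K$ satisfy $q+Tq=f$, and suppose that the sequence (1) stays in $K$. Suppose that $\|Tx_n-Tq\|_p\le M\|x_n-q\|_p^\alpha$ for all $n$, where $0\le\alpha<1$; for $\alpha=0$ this means that $\{Tx_n\}$ is bounded. Put $\gamma=\gamma(p,\alpha)$, and assume that:*

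(i) *$\sum\lambda_n^\gamma<\infty$;*

(ii) *either $\{\lambda_n\}$ is nonincreasing or $\gamma\ge s$.*

*Then $x_n\to q$ almost everywhere, and $\sup_n|x_n-q|\in L_p$.*

PROOF: Put $y_n=x_n-q$ and $d_n=\|y_n\|_p$. If some $d_n$ vanishes, the sequence is constant from then on. So assume that $d_n>0$, and discard finitely many terms so that $\lambda_n\le1/2$. We have $y_{n+1}=(1-\lambda_n)y_n-\lambda_n(Tx_n-Tq)$. By (2) and monotonicity,

$$d_{n+1}^s\le(1-\lambda_n)^sd_n^s+C\lambda_n^sd_n^{s\alpha}.\tag{9}$$

Let $b_n=d_n^{s(1-\alpha)}$. Raise (9) to the power $1-\alpha$ and use $(a+b)^{1-\alpha}\le a^{1-\alpha}+a^{-\alpha}b$. This gives

$$b_{n+1}\le(1-(1-\alpha)\lambda_n)b_n+C\lambda_n^s.\tag{10}$$

Split the indices into consecutive intervals $P_0,P_1,\dots$ with $1\le\sum_{P_j}\lambda_n\le2$. Put

$$\sigma_j=\sum_{n\in P_j}\lambda_n^s,\qquad\nu=\frac{p-1+\alpha}{s(1-\alpha)},$$

so that $\gamma=1+(s-1)\nu$.

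If $\gamma\ge s$, then $\nu\ge1$, and Jensen's inequality gives $\sigma_j^\nu\le C\sum_{P_j}\lambda_n^\gamma$. If the steps are nonincreasing, then $\sigma_j\le2\lambda_n^{s-1}$ for each $n\in P_{j-1}$, and so $\sigma_j^\nu\le C\sum_{P_{j-1}}\lambda_n^\gamma$. In either case $\sum\sigma_j^\nu<\infty$.

Let $B_j=\max_{n\in P_j}\max\{b_n,b_{n+1}\}$. By (10),

$$B_j\le Ce^{-(1-\alpha)j}+C\sum_{i\le j}e^{-(1-\alpha)(j-i)}\sigma_i .$$

Hence $\sum B_j^\nu<\infty$, by subadditivity if $\nu\le1$ and by Minkowski's inequality if $\nu>1$. In particular $d_n\to0$.

For $n\in P_j$, Hölder's inequality now gives

$$\int\big||y_{n+1}|^p-|y_n|^p\big|\le p(d_n+d_{n+1})^{p-1}\lambda_n(d_n+Md_n^\alpha)\le C\lambda_nB_j^\nu .$$

So $\sum_n\big||y_{n+1}|^p-|y_n|^p\big|$ is integrable. It follows that $\{|y_n|^p\}$ has an integrable majorant and converges almost everywhere. The limit is zero because $d_n\to0$. ∎

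In the following examples $f=0$ and the solution is $q=0$. In each of them $T$ has bounded range and $\lambda_n\to0$, so (9) with $\alpha=0$ shows that $x_n\to0$ in norm. The use of independent translations and random signs to obtain pointwise divergence is classical; see Stein [14].

**THEOREM 2.** *Let $\{\lambda_n\}$ be nonincreasing, with $\lambda_n\to0$ and $\sum\lambda_n^{\gamma_p}=\infty$. There are a compact convex set $K=-K\subset E$, a continuous monotone map $T:K\to E$ with $T0=0$, and an orbit of $T$ in $K$ that blows up. If $p=2$, one can also arrange that $T(K)\subset K$, so that $(K,T,0)$ is a self-map problem.*

PROOF: Since $r_k^{p-1}=2^{-k(\gamma_p-1)}$, we have $\sum\Theta_kr_k^{p-1}=\infty$. The sum still diverges over $\mathcal K=\{k\ge4:\Theta_k\ge4\}$. Choose $\delta_k\in(0,1]$ tending to zero so slowly that

$$\sum_{k\in\mathcal K}\delta_k^{2p}\min\{1,\Theta_kr_k^{p-1}\}=\infty.\tag{11}$$

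For $k\in\mathcal K$, apply Lemma 3 with $\omega=1/r_k$ and $m=\lceil(\delta_k^2r_k)^{-p}\rceil$, and rescale by $\delta_k$. Denote the resulting map and orbit by $T_k$ and $x_n^k=(w_n^k,z_n^k)$. In $\mathcal Z$ put

$$K=\Big\{x:\sum_k[x^k]_k/\delta_k\le3\Big\},\qquad Tx=(T_kx^k),\qquad x_n=(x_n^k)_k .$$

The set $K$ is closed, convex and symmetric. For $x\in K$, Lemma 3(b) gives

$$\sum_{k>j}\big(\|x^k\|+\|T_kx^k\|\big)\le C\sup_{k>j}\delta_k .$$

Hence $K$ is compact and $T$ is continuous on $K$. The intervals $I_k$ are disjoint, so Lemma 3(b) also gives $\sum_k[x_n^k]_k/\delta_k\le2+\sum_{i\ge1}4^{-i}<3$. Thus $\{x_n\}$ is an orbit in $K$. We transfer $K$, $T$ and the orbit to $E$ by Lemma 1, with $\varepsilon_k=1/4$.

For $n\in I_k$ we have $Vx_n(\xi)=c_pw_n^k(\xi_k)/4$. By Lemma 3(a), the event

$$\Big\{\xi:\max_{n\in I_k}w_n^k(\xi_k)\ge\frac1{480\,\delta_k}\Big\}$$

has probability at least $\min\{1,\delta_k^{2p}\Theta_kr_k^{p-1}/(24\pi)\}$. These events are independent. By (11) and the Borel–Cantelli lemma, $\sup_nVx_n=\infty$ almost everywhere on $\Omega$.

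Now let $p=2$, so that $\mathcal Z$ is a Hilbert space. By Lemma 3(c), each $T_k$ is a continuous strongly monotone map of a Euclidean space, and so it is bijective. Its inverse is nonexpansive, strictly monotone and zero at zero. Hence $Qu=(T_k^{-1}u^k)$ defines a nonexpansive strictly monotone map on $\mathcal Z$.

Let $K_1$ be the closed convex hull of $K\cup T(K)\cup(-T(K))$, which is compact and symmetric. A variational inequality for a continuous map on a compact convex set has a solution [7]. So for each $x\in K_1$ there is $u\in K_1$ with

$$\langle Qu-x,\,u'-u\rangle\ge0\quad\text{for all }u'\in K_1 .$$

(Apply Schauder's theorem to $u\mapsto P(u-Qu+x)$, where $P$ is the metric projection onto $K_1$.) If $\bar u$ corresponds to $\bar x$ in the same way, then

$$\langle x-\bar x,u-\bar u\rangle\ge\langle Qu-Q\bar u,u-\bar u\rangle .$$

Hence $u$ is unique, and $x\mapsto u$ is a monotone self-map of $K_1$. Its graph is closed, so it is continuous. It extends $T$, because $QTx=x$ for $x\in K$.

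We transfer this extension to $E$ by the linear isometry

$$x\mapsto\Big(\sum_kw^k(\xi_k),\ \iota\big((0,z^k)_k\big)\Big).$$

The orbit blows up as before. ∎

For self-maps with general $p$, put

$$\gamma_p^*=1+\Big(1-\frac1s\Big)\Big(p-\frac1{1+\kappa}\Big).$$

Then $\gamma_p^*=\gamma_p$ for $p\ge2$. For $p<2$ we have $\gamma_p<\gamma_p^*=p-\dfrac{p-1}{p(1+\kappa)}<p$.

**THEOREM 3.** *Let $\{\lambda_n\}$ be nonincreasing, with $\lambda_n\to0$ and $\sum\lambda_n^\gamma=\infty$ for some $\gamma>\gamma_p^*$. There is a self-map problem $(K,T,0)$, with $K$ compact, $T$ Hölder continuous and $T0=0$, that has an orbit which blows up.*

PROOF: Put $\omega_k=r_k^{-1/(1+\kappa)}$, so that $r_k^p\omega_k=2^{-k(\gamma_p^*-1)}$. Put $\theta=(\gamma-\gamma_p^*)/(4p)$. There are infinitely many $k$ with

$$\Theta_kr_k^p\omega_k\ge2^{2p\theta k},$$

since otherwise $\sum_n\lambda_n^\gamma\le\sum_k\Theta_k2^{-k(\gamma-1)}$ would be finite. Along these indices $\Theta_k\to\infty$. Let $\mathcal K$ consist of those for which $k\ge4$ and $\Theta_k\ge12\pi$.

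For $k\in\mathcal K$, apply Lemma 3(d) with $m=\lfloor\omega_k\Theta_k/(12\pi)\rfloor$, and rescale by $\delta_k=2^{-\theta k}$. We obtain a $(1/k)$-stable map $T_k$ and an orbit $x_n^k=(w_n^k,z_n^k)$. Put

$$K=\{x\in\mathcal Z:\|x^k\|\le R_0\delta_k\text{ for all }k\},\qquad Tx=(T_kx^k).$$

The set $K$ is compact, convex and symmetric, and it contains the orbit $x_n=(x_n^k)_k$. Both $T$ and $-T$ map $K$ into $K$. For $x,y\in K$ and $0<\beta<1$,

$$\|Tx-Ty\|\le C\sum_k\min\{\delta_k,\,k2^k\|x-y\|\}\le C\|x-y\|^\beta\sum_k\delta_k^{1-\beta}(k2^k)^\beta .$$

The last sum is finite when $\beta$ is small.

Transfer the example to $E$ by Lemma 1, with $\varepsilon_k=1/k$. By Lemma 3(a), almost everywhere on $\Omega$,

$$\max_{n\in I_k}Vx_n\ge\frac ck\,\delta_kr_k(\omega_k\Theta_k)^{1/p}\ge\frac ck\,2^{\theta k}.$$

The right side tends to infinity along $\mathcal K$. ∎

To reach the optimal Hölder exponent we dispense with the space $H$. We use instead the familiar fact that an explicit step along a rotation increases the norm, which also underlies the example in [3].

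**THEOREM 4.** *Let $p\ge2$ and $0<\alpha<1$. There are nonincreasing steps, with $\sum\lambda_n=\infty$ and $\sum\lambda_n^\gamma<\infty$ for every $\gamma>\gamma(p,\alpha)$, and a self-map problem $(K,T,0)$, with $K$ compact, $T$ Hölder continuous of order $\alpha$ and $T0=0$, such that some orbit blows up.*

PROOF: Here $s=2$ and $\kappa=0$. We use all $k\ge k_0$, where $k_0\ge10$ is large. For each such $k$ put

$$\lambda=2^{-k},\quad\omega=\frac{14}{\sqrt\lambda},\quad r=\big(k^{-3}\sqrt\lambda\big)^{1/(1-\alpha)},\quad m=\big\lceil(3k^2/r)^p\big\rceil,\quad\tau=\frac{2\sqrt\lambda}{\pi m},\quad L_k=\lceil1/\tau\rceil .$$

The step sequence consists of $L_{k_0}$ terms equal to $2^{-k_0}$, then $L_{k_0+1}$ terms equal to $2^{-k_0-1}$, and so on. Since $\gamma(p,\alpha)=\frac12+\frac p{2(1-\alpha)}$, the number $L_k$ is comparable to a fixed power of $k$ times $2^{k\gamma(p,\alpha)}$. This gives both assertions about the steps.

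Let $U=U_\tau$ on $W_m$. It is an orthogonal sum of plane rotations through angles in $[4\sqrt\lambda,12\sqrt\lambda]\subset[0,1]$. Therefore

$$\|I-U\|\le12\sqrt\lambda,\qquad\langle h-Uh,Jh\rangle\ge4\lambda\|h\|^2 .$$

Put $A=(I-U)/\lambda-2I$, so that $\|A\|\le\omega$. If $\eta$ is $(1/k)$-admissible for $h$, then $\langle h-Uh,\eta\rangle\ge0$. By (4), $\langle Ah,Jh+\eta\rangle\ge(4-\frac52)\|h\|^2\ge0$. Lemma 2, with $\varepsilon=1/k$, now provides an odd $(1/k)$-stable map $T_k$ on the block $W_m$, equal to $A+I$ on the ball of radius $r$.

Put $\rho_k=kr\omega$, so that $r\le\rho_k\le14k^{-2}$. For $\|x\|\le\rho_k$,

$$\|T_kx\|\le15\,r\omega\cdot\omega^{3/k}(1+k\omega)^{2/k}\le Cr\omega\le\rho_k,$$

provided $k_0$ is large. On the same ball,

$$\|T_kx-T_ky\|\le2k\omega\min\{r,\|x-y\|\}\le28k^{-2}\|x-y\|^\alpha .$$

Let $K\subset\mathcal Z$ be the product of these balls. Then $Tx=(T_kx^k)$ is an $\alpha$-Hölder self-map of the compact convex symmetric set $K$. We transfer it to $E$ by Lemma 1, with $\varepsilon_k=1/k$.

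It remains to choose the orbit. On the ball of radius $r$ in the $k$th block, the $n$th step of (1) is the linear map

$$S_n=\mu_nU-(\mu_n-1)I,\qquad\mu_n=\lambda_n/\lambda .$$

Let $N$ be the first index with $\lambda_N=\lambda$. For $n<N$ we have $\mu_n\ge1$. Hence $\|S_nh\|\ge\|h\|$, and $S_n$ is invertible. Since $\|k^2\psi_m\|\le r$, we can solve backwards inside the ball of radius $r$ and obtain an orbit $\{w_n^k\}$ of $T_k$ with $w_N^k=k^2\psi_m$.

For the next $L_k$ steps $S_n=U$, so the bump travels once round the circle. Since $\tau\le1/(12\pi m)$, inequality (3) gives $\sup_nw_n^k\ge k^2/2$ everywhere on $\mathbb T$, and at each point this bound is reached by one of these iterates.

Each $T_k$ is odd. So for every choice of signs $\sigma=(\sigma_k)$, the sequence $x_n^\sigma=(\sigma_kw_n^k)_k$ is an orbit in $K$. Take the signs independent and uniformly distributed. The series defining $Vx_n^\sigma(\xi)$ converges absolutely for almost every $\xi$, because $\sum\rho_k<\infty$.

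Given $k$ and $\xi$, choose $n$ with $w_n^k(\xi_k)\ge k^2/2$. Reversing $\sigma_k$ changes $Vx_n^\sigma(\xi)$ by at least $c_pk$. Hence the event

$$\Big\{(\sigma,\xi):\sup_n|Vx_n^\sigma(\xi)|\ge c_pk/2\Big\}$$

has probability at least $1/2$. These events decrease with $k$, so their intersection also has probability at least $1/2$. By Fubini's theorem, some $\sigma$ gives an orbit that blows up. ∎

**COROLLARY 1.** *The hypotheses of Theorem A guarantee that $x_n\to q$ almost everywhere if and only if $p\ge3$.*

PROOF: If $p\ge3$, then $\gamma_p\ge2=s$, and Theorem 1 applies with $\alpha=0$. If $p<3$, then $\gamma_p^*<s$. Choose $\gamma\in(\gamma_p^*,s)$ and apply Theorem 3 with $\lambda_n=(n+2)^{-1/\gamma}$. ∎

**COROLLARY 2.** *Let $2\le p<3$ and $0<\alpha<1$. The hypotheses of Theorem A guarantee convergence almost everywhere for all $\alpha$-Hölder maps $T$ if and only if $\alpha\ge1-p/3$. In $L_2$ the threshold is $1/3$.*

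PROOF: The inequality $\gamma(p,\alpha)\ge2$ is equivalent to $\alpha\ge1-p/3$. Apply Theorem 1 when it holds and Theorem 4 when it fails. ∎

**COROLLARY 3.** *Let $\{\lambda_n\}$ be nonincreasing, with $\lambda_n\to0$ and $\sum\lambda_n=\infty$. The process (1) converges almost everywhere for every self-map problem in $L_2(0,1)$ and every starting point if and only if $\sum\lambda_n^{3/2}<\infty$.*

PROOF: Combine Theorems 1 and 2. In the sufficiency part, Theorem A supplies the solution $q$. ∎

**REMARK 4.** Theorem 2 of [2] and its corollaries concern the equation $x-\lambda Ax=f$ with $A$ dissipative and Lipschitz. On a bounded set, $T=-\lambda A$ is $\alpha$-Hölder for every $\alpha<1$, and $\gamma(p,\alpha)\ge s$ when $\alpha$ is close to $1$. By Theorem 1, the iterates in those corollaries converge almost everywhere for every $1<p<\infty$. So the continuous and Lipschitz cases of [2], which receive the same error estimates there, behave differently pointwise when $p<3$.

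**REMARK 5.** For steps decreasing to zero, Theorems 1 and 2 give an exact criterion for every $p$ when $T$ has bounded range and only the iterates are required to stay in $K$. For self-map problems two points are not settled here. When $p>2$ the critical exponent is $(p+1)/2$, but we have not shown that every such sequence with $\sum\lambda_n^{(p+1)/2}=\infty$ admits a counterexample. When $1<p<2$ we have shown only that the critical exponent lies in $[\gamma_p,\gamma_p^*]$, an interval of length less than $0.06$. Neither point affects Corollaries 1–3.
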